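# One Neuron per Output Bit: Sharp Error Bounds for Quantized Matrix-Vector Products with Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep rectified linear unit (ReLU) networks approximate the product of an $m\times n$ input matrix and an input vector with $O(mn\log(n/\varepsilon))$ neurons. Getu proved such a bound on a cube and tested it on inputs drawn from an equispaced grid. How many neurons does the problem on the grid require, and how does the best error depend on their number? We answer both questions for arbitrary depth and real weights, with skip connections allowed and $n\le m\le n^{O(1)}$. For a grid with $q=n^{o(1)}$ points, the least normalized mean squared error of a network with $N$ hidden neurons is
$$\max\Big\{0,\ 1-\frac{2N}{m\log_2 n}\Big\}+o(1).$$
It is therefore asymptotically optimal to compute some outputs exactly and ignore the others. Small uniform error costs twice as much, namely $(1+o(1))\,m\log_2 n$ neurons. For all $2\le q\le 2^n$, the uniform cost is $\Theta(m\log(qn))$.

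## I. Introduction

### A. Related Works

Yarotsky [1] approximated a product of two bounded numbers to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ ReLU neurons. Parallel copies of his network multiply matrices [2]. Getu [3] treated the map $(W,x)\mapsto Wx$ with entries in $[-D,D]$, obtaining width $12mn$ and depth $O(\log(nD^2/\varepsilon))$. Later work exploits Strassen's algorithm for matrix-matrix products [4] and sparsity for matrix-vector products [5]. For one dense matrix-vector product, these constructions still use a scalar multiplier for each matrix entry.

Lower bounds on finite domains require other arguments. Mukherjee and Basu [6] and Krishnan and Mossel [7] prove depth-dependent bounds on Boolean inputs. Vardi, Reichman, Pitassi and Shamir [8] use communication complexity to prove $\Omega(n)$ bounds at arbitrary depth for disjointness and the Boolean inner product. In a different model, Chakraborty, Kamma and Larsen [9] prove lower bounds for data structures that answer matrix-vector queries with a short summary of the matrix. Our error curve also has an analogue in source coding, where Wu [10] shows that time sharing is optimal for linear compression of Bernoulli sources over $\mathbb F_2$.

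### B. Motivation and Context

The real-valued experiments in [3, Sec. V] draw every entry from an equispaced grid and report the mean squared error (MSE). The complex experiments draw the vector from the quadrature phase shift keying (QPSK) alphabet. On a finite grid, one real number can hold a whole column of $W$, so a network may have far fewer neurons than inputs. This raises the question of how far the bound of [3] can be improved in the setting where it was tested.

### C. Contributions

1. We determine the optimal MSE for every neuron budget, up to $o(1)$, when $q=n^{o(1)}$. This includes the complex case with QPSK vectors.
2. For uniform error, we determine the leading constant when $q=n^{o(1)}$, and the order of magnitude for all $q\le2^n$.
3. In the layered architecture of [3], we compute the product exactly on the grid with hidden width $O(m)$.

For $n\times n$ matrices at fixed precision, the answer is thus of order $n\log n$, compared with $n^2\log n$ in [2], [3], [5]. We know of no earlier $\omega(n)$ lower bound for this problem at arbitrary depth and weights. Our constructions combine known devices, and the main new result is the mean-square lower bound.

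Section II gives preliminaries and Section III formulates the problem. Section IV states the results, Section V applies them, and Section VI concludes. The appendices contain the proofs.

*Notation:* We write $\rho(t)=\max\{t,0\}$, $[k]=\{1,\dots,k\}$ and $\log=\log_2$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the largest absolute entry is $\|\cdot\|_\infty$. Entropy $H$ and mutual information $I$ are in nats. Throughout, $c\ge1$ is fixed, $n$ is sufficiently large, and
$$n\le m\le n^c,\qquad \lambda=\lceil\ln n\rceil .$$
Implied constants depend only on $c$.

## II. Preliminaries

### A. The Mathematics of ReLU Networks

**Definition 1.** A *network with $N$ neurons* computes
$$z_t=\rho\big(A_t(W,x,z_1,\dots,z_{t-1})\big),\qquad t\in[N],$$
where each $A_t$ is affine. Its output $\Phi(W,x)$ is an affine function of $(W,x,z)$. It is *layered* if its neurons form layers, each reading only the preceding layer, and the output reads only the last layer.

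Layered networks are those of [3, Definition 1]. We count hidden neurons only.

**Definition 2.** Let $\Omega\subset\mathbb R^d$ be finite, and let $\mathcal A$ be a linear space of affine functions that contains the constants. An *$(\mathcal A,h)$-partition* of $\Omega$ is a partition in which each cell comes with a description
$$\{w\in\Omega: f_1(w)>0,\dots,f_h(w)>0\},\qquad f_b\in\mathcal A .$$

Since $\Omega$ is finite, weak inequalities can be made strict by adding a small constant. Shorter descriptions can be padded with the function $1$.

**Lemma 1.** For a network with $N$ neurons and $m$ outputs, there is a space $\mathcal A$ of affine functions of $W$, with $\dim\mathcal A\le N+m+1$, that has the following property. For every $x$, the activation patterns of $\Phi(\cdot,x)$ define an $(\mathcal A,N)$-partition of any finite set of matrices into at most $2^N$ cells. On each cell, each output agrees with a member of $\mathcal A$.

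The space $\mathcal A$ is the same for all $x$. All our lower bounds rest on this fact.

### B. Two Facts on Affine Functions

**Lemma 2** (Barycentric spanner [11]). Every finite family in a vector space of dimension at most $h$ has a subfamily of at most $h$ members, called a *spanner*, such that each member of the family is a linear combination of the subfamily with coefficients in $[-1,1]$.

**Lemma 3** (A form of Goemans's lemma; see [12]). Let $f$ be affine on a product of $d$ arithmetic progressions with $q\ge2$ terms each. On the points where $f>0$, the integer $\lfloor\log f\rfloor$ takes at most $2(d+1)^2\log^2(4q)$ values.

*Proof of Lemmas 1–3.* See Appendix A.

## III. Matrix-Vector Product Approximation on a Grid

### A. Problem Motivation

For sign vectors $x$, the product is linear on each of $2^n$ slices of the domain. Counting linear pieces therefore cannot show that more than $n$ neurons are needed. Likewise, $n$ bits of communication let a party holding $W$ compute the product. Moreover, $O(m)$ bits describe $Wx$ to any fixed relative accuracy in mean square.

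These facts suggest that a coarse approximation might need only $O(m)$ neurons. We show that such a network is asymptotically no better than the zero output.

### B. Problem Formulation

For $q\ge2$ and $D>0$, let
$$\mathbb G_q=\{-D+2Dj/(q-1):0\le j<q\}.$$
Let the entries of $W\in\mathbb G_q^{m\times n}$ and $x\in\mathbb G_q^n$ be independent and uniform, and put $Y=Wx$. The normalized MSE of an estimate $\widehat Y$ is
$$\mathcal E(\widehat Y)=\frac{\mathbb E|\widehat Y-Y|^2}{\mathbb E|Y|^2}.$$
Let $\mathcal E^*(N)$ be its infimum over networks with at most $N$ neurons. Let $N^*(\varepsilon)$ be the least number of neurons in a network with $\|\Phi(W,x)-Wx\|_\infty\le\varepsilon$ at every grid input.

## IV. The Approximation Theory

### A. Error Bounds in Mean Square

The upper bounds use Kronecker substitution [13], bit extraction [14] and folding [15]. Packing many coordinates into one neuron also appears in [16].

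**Proposition 1.** Scale the grid so that $D=q-1$, which makes its points integers. For integers $\beta\ge2$ and $1\le r\le m$, there is a network with at most $3n\lceil\log q\rceil+\beta r$ neurons that outputs $Y_1,\dots,Y_r$ exactly at every grid input with $\max_{i\le r}|Y_i|<2^{\beta-2}$.

*Proof.* See Appendix B.

The lower bound is a statement about polyhedral partitions.

**Proposition 2.** Let $h=m\lambda^2$, $\dim\mathcal A\le h$ and $M\le h$. For each $x$, let $F_x$ be an $(\mathcal A,h)$-partition of $\mathbb G_q^{m\times n}$ with at most $2^M$ cells. If $\widehat Y$ depends only on $x$ and the cell $F_x(W)$ containing $W$, then
$$\mathcal E(\widehat Y)\ge1-\frac{2M}{m\log n}-O\Big(\frac{\log\log n}{\log n}\Big).$$

*Proof.* See Appendix C.

The idea is to hide the signs of a random fraction $p$ of the entries of $W$. We show that if the cell explains a fraction $\gamma$ of the variance of $Y$, then a slight refinement explains nearly that fraction of the hidden contribution. This holds at almost every scale $1/n\le p\le1$. Each unit of $\ln(1/p)$ then costs $\gamma m/2$ nats, and these costs add.

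**Theorem 1.** For all $q\ge2$ and $N\ge0$,
$$-O\Big(\frac{\log\log n}{\log n}\Big)\le\mathcal E^*(N)-\max\Big\{0,1-\frac{2N}{m\log n}\Big\}\le O\Big(\frac{\log(q\log n)}{\log n}\Big).$$

**Corollary 1.** Let $W$ be complex, with all real and imaginary parts independent and uniform on $\mathbb G_q$. Let $x$ be independent of $W$ and uniform on $\{\pm D\pm\mathrm iD\}^n$. For networks acting on real and imaginary parts, Theorem 1 holds with $2m$ in place of $m$.

*Proof of both statements.* See Appendix D.

### B. Error Bounds in the Uniform Norm

**Theorem 2.** Let $2\le q\le2^n$ and $0\le\varepsilon\le D^2/10$.

1. $m\log n-O(m\log\log n)\le N^*(\varepsilon)\le m\log n+O(m\log q)$.
2. $N^*(\varepsilon)=\Theta(m\log(qn))$.
3. A layered network with hidden width $O(m)$ and $O(m\log m\log(qn))$ neurons computes $Wx$ exactly on the grid.

*Proof.* See Appendix E.

**Remark 1.** For fixed $q$, an output coordinate has $\frac12\log n+O(1)$ bits of entropy and needs $\log n+O(1)$ bits in the worst case. Both thresholds therefore equal one neuron per output bit, to leading order.

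## V. Applications

*1) Teacher-student compression:* Reference [3] proposes distilling product networks into small students. Suppose the student must approximate the product itself, at fixed $q$. If it has a fraction $\alpha<1$ of the critical size $\frac12m\log n$, its normalized MSE is at least $1-\alpha-o(1)$, however it is trained.

*2) The experimental setting of [3]:* For $(m,n,q)=(8,4,1025)$, Proposition 1 with $\beta=25$ gives zero error with 332 neurons and skip connections. The trained network has 3456 hidden neurons. Our network, however, needs arithmetic on integers of about 200 bits.

*3) Weight precision:* For large $n$, long weights are unavoidable in small exact networks. Take $D=q-1$, and suppose the weights on $W$ are integers bounded by $L\ge1$. The $N+m$ linear forms through which an exact network reads $W$ must determine $W$. Hence $(N+m)\log(2Lmnq)\ge mn\log q$.

## VI. Concluding Remarks and Research Outlook

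On a grid of fixed size, the optimal MSE falls linearly with the number of neurons and becomes $o(1)$ at $\frac12m\log n$. The uniform cost grows with the precision of the inputs, even at a fixed error tolerance. It reaches order $mn$ when the entries have $n$ bits.

Two gaps remain. The lower bounds apply to layered networks, but our layered construction exceeds them by a factor $O(\log m)$. We also do not determine the leading constants when $q$ is a power of $n$.

## Appendix A: Proofs of Known Results Used

*Lemma 1.* Let $\mathcal A$ be spanned by $1$ and the $W$-linear parts of the maps $A_t$ and of the $m$ output maps. Fix $x$ and $s\in\{0,1\}^N$, and replace each $\rho(A_t)$ by $s_tA_t$. The resulting preactivations $A_t^s$ and outputs lie in $\mathcal A$. By induction on $t$, the matrix $W$ has pattern $s$ exactly when $A_t^s(W)>0$ for $s_t=1$ and $A_t^s(W)\le0$ for $s_t=0$. ∎

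*Lemma 2.* Choose from the family a basis of its span with largest absolute determinant, and apply Cramer's rule. ∎

*Lemma 3.* We may take the domain to be $\{0,\dots,q-1\}^d$. Selecting every other value of $\lfloor\log f\rfloor$ gives points $w_1,\dots,w_r$ with $f(w_{i+1})\ge2f(w_i)>0$, where $r$ is at least half the number of values. The subset sums of the numbers $f(w_i)$ are distinct. Hence so are those of the integer vectors $(w_i,1)$, and $2^r\le(rq)^{d+1}$. Since $\log r\le2\sqrt r$, we obtain $\sqrt r\le(d+1)\log(4q)$. ∎

## Appendix B: Proof of Proposition 1

Put $Q=2^\beta$ and $P_j=\sum_{i\le r}Q^{i-1}w_{ij}$. Choose $K$ with $|P_j|\le K$ on the grid.

The number $(x_j+q-1)/2$ is an integer with $\lceil\log q\rceil$ bits. The leading bit of an integer $0\le u<2^{l+1}$ is $\rho(u-2^l+1)-\rho(u-2^l)$. Removing it and repeating extracts all bits, with two neurons each. For a bit $\eta$, one more neuron gives
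$$\eta P_j=\rho(P_j+2K\eta-K)-K\eta .$$
Thus $3n\lceil\log q\rceil$ neurons produce
$$Z=\sum_jx_jP_j+\frac Q4\sum_{i\le r}Q^{i-1}=\sum_{i\le r}Q^{i-1}\Big(Y_i+\frac Q4\Big).\tag{1}$$

By hypothesis, the digits $Y_i+Q/4$ are integers in $[0,Q/2)$. The first $i$ terms of the last sum therefore add up to less than $Q^i/2$. Define $\tau_l=\operatorname{dist}(Z,2^l\mathbb Z)$. Then $\tau_{\beta i}$ equals the sum of these $i$ terms, so
$$\tau_{\beta r}=Z,\qquad Y_i=Q^{1-i}\big(\tau_{\beta i}-\tau_{\beta(i-1)}\big)-Q/4 .$$
Finally,
$$\tau_{l-1}=\min\{\tau_l,2^{l-1}-\tau_l\}=\tau_l-2\rho(\tau_l-2^{l-2}).\tag{2}$$
Applying (2) for $l=\beta r,\dots,1$ uses $\beta r$ neurons. ∎

## Appendix C: Proof of Proposition 2

Scale the grid so that the entries have variance one. They are then bounded by $\sqrt3$. Put $d=mn$ and write $w_{ij}=U_{ij}\xi_{ij}$, where $U_{ij}=|w_{ij}|$ and $\xi$ is uniform on $\{\pm1\}^d$ and independent of $U$. Then $Y=V\xi$, where column $(i,j)$ of $V$ is $U_{ij}x_j$ times the $i$th unit vector.

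For $T\subset[d]$, let $V_T$ consist of the columns in $T$, and put $Y_T=V_T\xi_T$. A *$p$-random* set contains each index with probability $p$, independently of everything else. We use three properties of $V$.

- **(V1)** Each column has norm at most $3$ and mean squared norm $1$.
- **(V2)** For fixed $U$ and $\nu\in\mathbb R^d$, we have $\mathbb E_x|V\nu|^2\le3|\nu|^2$.
- **(V3)** If $T$ is $p$-random and $pn\ge\lambda^8$, then $\|V_T\|^2\le(1+1/\lambda)pn$ except with probability $e^{-\Omega(\lambda^6)}$.

The first is immediate. The second holds because the $x_j$ are independent and centered. For the third, $V_TV_T^{\mathsf T}$ is diagonal, and each diagonal entry is a sum of $n$ independent variables in $[0,9]$ with mean $p$. Bernstein's inequality and a union bound apply.

Write $\mathbb E|Y-\widehat Y|^2=(1-\gamma)d$. We may assume $0\le\gamma\le1$.

### Step 1: A refinement with small entropy

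We compare the partition for $x$ with those for other, independent vectors. The averaging argument is the one used in Clarkson's sampling method [17].

Put $k=\lambda^3$ and $\delta=d^{-20}$. Draw independent copies $x^1,\dots,x^k$ of the input vector and independent uniform numbers $\theta,\theta'\in[0,1)$. Let
$$\omega=(U,x^1,\dots,x^k,\theta,\theta').$$
*Conditional expectations, entropies and mutual informations below are taken with $\omega$ and any random index sets fixed. Entropies and mutual informations are then averaged over these, and a plain $\mathbb E$ averages over everything.*

For a pair $\iota=(a,b)\in[k]\times[h]$, let $f_\iota$ be the $b$th function describing the cell $F_{x^a}(W)$. With $U$ fixed, we regard it as an affine function of the signs. Define its level and its normalization by
$$l_\iota=\lfloor\log f_\iota(\xi)+\theta\rfloor,\qquad g_\iota=2^{-l_\iota}f_\iota .$$
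Thus $1/2<g_\iota(\xi)<2$.

Let $C$ be the list of all $k$ cells and all $kh$ levels. It determines the family $(g_\iota)$, which spans a space of dimension at most $h$. Choose a spanner by a fixed rule, and let $S\subset[k]\times[h]$ be its index set. Since $|S|\le h$, there is a fixed index $a_0$ for which $S_0=S\cap(\{a_0\}\times[h])$ satisfies
$$\mathbb E|S_0|\le h/k=m/\lambda .$$
From now on the input vector is $x=x^{a_0}$. This does not change the law of $(W,x)$.

To *record* a pair $\iota$ means to store $l_\iota$ and $\lfloor g_\iota(\xi)/\delta^2\rfloor$. Define two random variables.

- $G$ stores the cells with $a\ne a_0$ and records all pairs with $a\ne a_0$.
- $R$ stores the cell $F_x(W)$ and the set $S_0$, and records the pairs in $S_0$.

Every pair in $S$ is recorded in $G$ or $R$. The map $\xi\mapsto G$ does not depend on $x$.

Given the cell, the index and record of a pair have $d^{O(1)}$ possible values, by Lemma 3 applied to $2^\theta f_\iota$ on $\{\pm1\}^d$. Specifying $|S_0|$ costs at most $\ln(h+1)$ nats. Consequently,
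$$H(G)=O(kh\lambda)=O(m\lambda^6),\qquad H(R)\le M\ln2+O(m).\tag{3}$$

### Step 2: A reverse Efron–Stein inequality

Fix $\lambda^8/n\le p\le1/\lambda$, and put $J=\lfloor1/p\rfloor$. We claim that, for a $p$-random set $T$,
$$\mathbb E|Y-\widehat Y|^2\ge J\,\mathbb E\big|Y_T-\mathbb E[Y_T\mid G,R,\xi_{T^c}]\big|^2-1.\tag{4}$$

Assign each index independently to one of the blocks $T_1,\dots,T_J$, with probability $p$ each, and otherwise to $T_0$. Let $g_\iota^t$ be the sum of the linear terms of $g_\iota$ with indices in $T_t$. Let $B$ consist of $C$, the signs $\xi_{T_0}$, and the integers
$$\lfloor g_\iota^t(\xi)/\delta+\theta'\rfloor\qquad(\iota\text{ recorded},\ t\in[J]).\tag{5}$$

Call $\xi$ *safe* if both of the following hold:

- every $\log f_\iota(\xi)+\theta$ is at distance more than $\sqrt\delta$ from $\mathbb Z$;
- every number rounded in (5) is at distance more than $\delta$ from $\mathbb Z$.

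Averaging over $\theta$ and $\theta'$, and using $k,h,J\le d$, gives
$$\mathbb P(\xi\text{ is not safe})\le2kh\sqrt\delta+2khJ\delta\le4d^{-8}.\tag{6}$$

Fix a safe $\xi$ together with its functions $g_\iota$ and its recorded pairs. Let $\Pi$ be the set of sign vectors $\xi'$ that agree with $\xi$ on $T_0$ and give the same integers (5) for these functions. Each condition involves only one block, so $\Pi$ is a Cartesian product over the blocks.

For $\xi'\in\Pi$ and $\iota\in S$, we have $|g_\iota(\xi')-g_\iota(\xi)|\le J\delta$. The spanner property gives
$$|g_\iota(\xi')-g_\iota(\xi)|\le hJ\delta\le d^{-18}\qquad\text{for every }\iota .$$
Since $g_\iota(\xi)>1/2$, every $f_\iota$ stays positive at $\xi'$, and its logarithm changes by less than $\sqrt\delta$. Thus $\xi'$ has the same cells and levels as $\xi$, and hence the same functions and recorded pairs. It follows that $\Pi$ is exactly the level set of $B$ through $\xi$.

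On such a level set the blocks are independent, so the conditional variances of the $Y_{T_t}$ add. All other level sets have total probability at most $4d^{-8}$. Also $|Y_{T_t}|\le3d$, and $\widehat Y$ is determined by $(\omega,B)$. Therefore
$$\mathbb E|Y-\widehat Y|^2\ge\mathbb E\big|Y-\mathbb E[Y\mid B]\big|^2\ge\sum_{t=1}^J\mathbb E\big|Y_{T_t}-\mathbb E[Y_{T_t}\mid B]\big|^2-O(d^{-5}).\tag{7}$$

Next, $(G,R)$ determines each recorded function $g_\iota$, and determines $g_\iota(\xi)$ to within $\delta^2$. Together with $\xi_{T_t^c}$, it determines $g_\iota^t(\xi)/\delta$ to within $\delta$. For safe $\xi$ this identifies the integers (5) for block $t$. These determine the $t$th factor of $\Pi$, and hence $\mathbb E[Y_{T_t}\mid B]$.

So there is a function of $(G,R,\xi_{T_t^c})$, of norm at most $3d$, that equals $\mathbb E[Y_{T_t}\mid B]$ at all safe points. Conditional expectation minimizes squared error, so (6) gives
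$$\mathbb E\big|Y_{T_t}-\mathbb E[Y_{T_t}\mid G,R,\xi_{T_t^c}]\big|^2\le\mathbb E\big|Y_{T_t}-\mathbb E[Y_{T_t}\mid B]\big|^2+O(d^{-6}).$$
Each $T_t$ is $p$-random. Substituting into (7) proves (4).

### Step 3: The information at one scale

We use Pinsker's inequality as in the entropic proof of Chang's inequality [18]. Put
$$\mu=\mathbb E[\xi_T\mid G,R,\xi_{T^c}],\qquad\nu=\mathbb E[\xi_T\mid G,\xi_{T^c}],$$
$$\mathcal I(p)=\mathbb E\sum_{e\in T}I(\xi_e;R\mid G,\xi_{T^c}).$$
Two laws on $\{\pm1\}$ whose means differ by $u$ have relative entropy at least $u^2/2$. Hence
$$\mathbb E|\mu-\nu|^2\le2\,\mathcal I(p),\qquad\mathbb E|\nu|^2\le2\,\mathbb E\sum_{e\in T}I(\xi_e;G\mid\xi_{T^c})\le2H(G).\tag{8}$$
The last inequality uses the independence of the signs.

The triple $(U,T,\nu)$ is independent of $x$. Thus (V2), (3) and (8) give $\mathbb E|V_T\nu|^2=O(m\lambda^6)$. Now apply
$$|u+v|^2\le(1+1/\lambda)|u|^2+(1+\lambda)|v|^2$$
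to $V_T\mu=V_T(\mu-\nu)+V_T\nu$. The exceptional event in (V3) contributes $o(1)$, so
$$\mathbb E|V_T\mu|^2\le2(1+1/\lambda)^2pn\,\mathcal I(p)+O(m\lambda^7).\tag{9}$$

By (V1), the mean squared error on the right of (4) equals $pd-\mathbb E|V_T\mu|^2$. Since $1-p\le Jp\le1$, inequality (4) yields
$$\gamma d\le pd+1+p^{-1}\mathbb E|V_T\mu|^2 .$$
Insert (9), divide by $d=mn$, and use $\lambda^8/n\le p\le1/\lambda$ and $\gamma\le1$. We obtain
$$\mathcal I(p)\ge\frac m2\big(\gamma-O(1/\lambda)\big).\tag{10}$$

### Step 4: Adding the scales

This step is the computation behind the area theorem for erasure channels [19]. For a fixed set $T$, let $\varphi(T)=H(R\mid G,\xi_{T^c})$. Let $\psi(p)$ be its mean over $p$-random $T$. The variables $G$ and $R$ do not depend on $p$ or $T$, so $\psi$ is a polynomial with $0\le\psi\le H(R)$ on $[0,1]$. Differentiating the product measure gives
$$p\,\psi'(p)=\mathbb E\sum_{e\in T}\big(\varphi(T)-\varphi(T\setminus\{e\})\big)=\mathcal I(p).$$
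By (3) and (10),
$$M\ln2+O(m)\ge\int_{\lambda^8/n}^{1/\lambda}\frac{\mathcal I(p)}p\,dp\ge\frac m2\big(\gamma-O(1/\lambda)\big)(\ln n-9\ln\lambda).$$
Since $\gamma\le1$, this gives $\gamma\le2M/(m\log n)+O(\log\lambda/\lambda)$. ∎

## Appendix D: Proofs of Theorem 1 and Corollary 1

*Lower bound.* Scale the entries to variance one. We may assume $N\le m\log n$ and $\mathcal E(\Phi)\le1$. Round $\Phi_i/\sqrt n$ to the nearest point $\widehat y_i$ of $\lambda^{-1}\mathbb Z\cap[-\lambda,\lambda]$, breaking ties upward.

For each $x$, partition the matrices by activation pattern and rounded output. By Lemma 1, this is an $(\mathcal A,N+2m)$-partition with at most $2^M$ cells, where
$$M=N+m\log(2\lambda^2+1).$$
Proposition 2 therefore applies to $\widehat Y=\sqrt n\,\widehat y$.

Put $y_i=Y_i/\sqrt n$. Clipping to $[-\lambda,\lambda]$ is 1-Lipschitz and moves $y_i$ by at most $y_i^2/\lambda$. Hence
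$$|\widehat y_i-y_i|\le|\Phi_i/\sqrt n-y_i|+(1+y_i^2)/\lambda .$$
Each $Y_i$ is a sum of $n$ independent, centered, bounded terms, so $\mathbb Ey_i^4=O(1)$. Thus $\mathcal E(\widehat Y)\le\mathcal E(\Phi)+O(1/\lambda)$, and the lower bound follows.

*Upper bound.* Take $D=q-1$, so that $\mathbb EY_i^2\ge nq^4/16$. Apply Proposition 1 with $\beta=\lceil\log(4\lambda q^2\sqrt n)\rceil$. Clip the $r$ outputs to $[-2^{\beta-2},2^{\beta-2}]$ with $2r$ more neurons, and set the other outputs to zero.

By Hoeffding's inequality, the hypothesis of Proposition 1 fails with probability at most $2me^{-\lambda^2/2}$. Each coordinate error is always $O(nq^2)$. The normalized MSE is therefore at most $1-r/m+O(1/\lambda)$. The number of neurons is
$$3n\lceil\log q\rceil+(\beta+2)r=\tfrac r2\log n+O(m\log(q\lambda)).$$
Take the largest $r\le m$ that fits the budget $N$, or the zero network if none does. This proves Theorem 1. ∎

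*The complex case.* For the upper bound, write the product as a real $2m\times2n$ matrix-vector product. Each real output is a sum of $2n$ independent centered terms, and the preceding argument applies.

For the lower bound, scale so that $|x_j|=1$ and each real part and imaginary part of $W$ has variance one. There are $2m$ real outputs and $d=2mn$ signs. The two columns of $V$ belonging to $w_{ij}$ are $|\operatorname{Re}w_{ij}|\,x_j$ and $|\operatorname{Im}w_{ij}|\,\mathrm ix_j$, placed in the $i$th copy of $\mathbb C=\mathbb R^2$. They are orthogonal, so (V1) and (V2) hold as before.

The matrix $V_TV_T^{\mathsf T}$ is block diagonal, with $2\times2$ blocks whose mean is $pn$ times the identity. Each entry of a block is a sum of $n$ independent bounded terms of variance $O(p)$. Bernstein's inequality gives (V3). Appendix C uses no other property of $V$, so it and the rounding argument apply with $2m$ in place of $m$. ∎

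## Appendix E: Proof of Theorem 2

### Upper bounds

Apply Proposition 1 with $r=m$ and $\beta=\lceil\log(4nq^2)\rceil$. Its hypothesis always holds, so the network is exact. It has at most $m\log n+O(m\log q)$ neurons.

For the layered version, pad $m$ to a power of two with zero rows. A real number $u$ can be carried through a layer as $\rho(u),\rho(-u)$. The number $Z$ in (1) is then obtained with $O(\log q)$ layers of width $O(n)$.

By (2), a number with $2s$ digits of the form (1) splits into its halves $\tau_{\beta s}$ and $(Z-\tau_{\beta s})/Q^s$ in $\beta s$ layers of constant width. Split all current numbers in parallel, for $s=m/2,m/4,\dots,1$. Each round handles $m/(2s)$ numbers and uses $O(m\beta)$ neurons. There are $\log m$ rounds, which proves part 3.

### A common setup for the lower bounds

Scale so that $D=1$. Let $\Phi$ have $N$ neurons and error at most $1/10$, and put $h=N+m+1$.

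Take disjoint sets of columns $K_1,\dots,K_k$. Let $x^0$ be the all-ones vector, and obtain $x^a$ from it by negating the entries in $K_a$. Then
$$\Psi_{ia}(W)=\tfrac12\big(\Phi_i(W,x^0)-\Phi_i(W,x^a)\big)$$
is within $1/10$ of $\sum_{j\in K_a}w_{ij}$ on the grid. By Lemma 1, the $k+1$ activation patterns define an $(\mathcal A,(k+1)N)$-partition with at most $2^{(k+1)N}$ cells. On each cell, every $\Psi_{ia}$ agrees with a member of $\mathcal A$, and $\dim\mathcal A\le h$.

### The lower bound in part 1

Assume $N\le m\log n$. Take $k=\lambda^2$ sets of $\ell=\lfloor n/k\rfloor$ columns each, and consider only sign matrices. On each cell, choose a spanner of the affine functions representing the $\Psi_{ia}$. Label a matrix by its cell and by the integers $\lfloor h\Psi_{ia}(W)\rfloor$ for the members of that spanner.

For two matrices with the same label, each $\Psi_{ia}$ differs by at most $1$. Their block sums therefore differ by at most $1.2$. These sums are integers of equal parity, so they agree.

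The $km$ block sums take $(\ell+1)^{km}$ joint values. Counting labels gives
$$km\log(\ell+1)\le(k+1)N+O(h\lambda)\le kN+O(m\lambda^2).$$
Dividing by $k$ proves $N\ge m\log n-O(m\log\lambda)$.

### The lower bound in part 2

Part 1 suffices when $q\le n$. Assume $n<q\le2^n$ and $N\le mn$. Take $k=n$ and $K_a=\{a\}$, so that $\Psi_{ia}$ approximates $w_{ia}$. There are at least $(q/3)^{mn}$ grid matrices with $\|W\|_\infty\le1/2$.

To each such $W$, attach the family in $\mathcal A$ consisting of:

- the functions $2^{-\lfloor\log f(W)\rfloor}f$, for the functions $f$ describing its cell;
- the affine functions representing the $\Psi_{ia}$ on that cell.

All members have absolute value at most $2$ at $W$. Choose a spanner and put $\delta=1/(100hq)$. Label $W$ by its cell, the indices of the spanner, the levels $\lfloor\log f(W)\rfloor$ occurring in the spanner, and the integers $\lfloor g(W)/\delta\rfloor$ for its members $g$. By Lemma 3, the logarithm of the number of labels is at most $(n+1)N+O(h\log q)$.

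Suppose $W\ne W'$ have the same label. Let $t$ be the least positive integer with $t\|W'-W\|_\infty\ge1/4$, so that $t\le q$. Put $W''=W+t(W'-W)$. This is a grid matrix, because either $t=1$ or $\|W''-W\|_\infty<1/2$.

The common label determines the spanner functions, and each changes by at most $\delta$ from $W$ to $W'$. Hence every function attached to $W$ changes by at most $th\delta\le1/100$ from $W$ to $W''$. The normalized cell functions are at least $1$ at $W$, so $W''$ lies in the same cell. It follows that
$$\|W''-W\|_\infty\le\tfrac1{100}+\tfrac2{10}<\tfrac14,$$
a contradiction.

The labels are therefore distinct, and
$$mn\log(q/3)\le(n+1)N+O\big((N+m)\log q\big).$$
Since $\log q\le n$, this gives $N=\Omega(m\log q)=\Omega(m\log(qn))$. ∎
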